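# A Short Proof of the √n-Consistency of the Stahel–Donoho Estimator

Claude

*Autonomous unpublished manuscript*

Maronna and Yohai proved that the Stahel–Donoho estimator of multivariate location and scatter is $\sqrt n$-consistent. The setting requires uniformly $\sqrt n$-consistent univariate locations and scales, population locations that are bounded and scales that are bounded away from zero, and two Lipschitz conditions on the weight function $w$. It also requires a positive mean weight and a finite weighted fourth moment, both automatic when $w$ is positive and $s^2w(s)$ is bounded. We derive the theorem from three elementary inequalities, with no truncation and no distinction between central and remote points. The main one says that the relative error of the projection depth is nowhere larger than the worst standardized error of the univariate estimators. The original upper bound on the scales is not needed, and the moment condition is shown to be necessary under the other assumptions.

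KEY WORDS: Multivariate location and scatter; Outlyingness; Projection depth; Rate of convergence.

## 1. INTRODUCTION

Stahel (1981) and Donoho (1982) proposed making the sample mean and covariance matrix robust by downweighting each observation that looks extreme in some one-dimensional projection. Every weight then depends on the whole sample through a supremum over directions, so the estimator is not an average of independent terms.

Let $\mu$ and $\sigma$ be real-valued, affine equivariant functionals of univariate location and scale, such as the median and the median absolute deviation (MAD). Write $S_p$ for the unit sphere of $\Re^p$. If $\mathbf x$ has distribution $G$ on $\Re^p$, let $G_{\mathbf a}$ be the distribution of $\mathbf a'\mathbf x$. The *outlyingness* of a point $\mathbf y$ is

$$r(\mathbf y,G)=\sup_{\mathbf a\in S_p}\frac{|\mathbf a'\mathbf y-\mu(G_{\mathbf a})|}{\sigma(G_{\mathbf a})}.\tag{1}$$

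Given a weight function $w:[0,\infty)\to[0,\infty)$, put

$$\mathbf t(G)=\frac{E_G\,w(r(\mathbf x,G))\,\mathbf x}{E_G\,w(r(\mathbf x,G))},\qquad 
\mathbf V(G)=\frac{E_G\,w(r(\mathbf x,G))\,\mathbf x\mathbf x'}{E_G\,w(r(\mathbf x,G))}-\mathbf t(G)\mathbf t(G)'.\tag{2}$$

The Stahel–Donoho estimator (SDE) is the value of $(\mathbf t,\mathbf V)$ at the empirical distribution. Following Tyler (1994), it is customary to take $w$ continuous, with

$$w>0\qquad\text{and}\qquad \sup_{s\ge0}\,(1+s^2)\,w(s)<\infty.\tag{3}$$

The $\sqrt n$-consistency of the SDE is due to Maronna and Yohai (1995, thm. 1). They first bound the absolute error of the sample outlyingness by $n^{-1/2}(A_n\|\mathbf y\|+B_n)$, with $A_n$ and $B_n$ bounded in probability. Since this grows with $\mathbf y$, they also bound the sample and population outlyingness from below and cut $\Re^p$ at a random radius. The inside and the outside of the ball are then estimated separately, each with its own Lipschitz condition on $w$.

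Later work uses the *projection depth* $D=1/(1+r)$ (Liu 1992; Zuo 2003). Writing $D_n$ for its sample version, Zuo (2003) showed that $\sup_{\mathbf y}(1+\|\mathbf y\|)|D_n-D|=O_P(n^{-1/2})$ under the Maronna–Yohai conditions on $\mu$ and $\sigma$. Zuo and Cui (2005, lemma 3.1 and thm. 3.1) combined this bound with a general theorem on depth-weighted scatter matrices to obtain $\sqrt n$-consistency. Their weights must be continuously differentiable, which excludes the Huber weights $\min\{1,(c/s)^2\}$ recommended by Maronna and Yohai. Limit distributions, under further assumptions, were found by Zuo, Cui, and He (2004) and Zuo and Cui (2005). Depersin and Lecué (2021) gave nonasymptotic two-sided comparisons between the outlyingness and the Mahalanobis distance, again separating near and far points.

Our proof rests on three facts:

- The *relative* error of the depth is at most the largest error in $\mu$ or $\sigma$, measured in units of $\sigma$.
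- The two Lipschitz conditions together say that the weight is a Lipschitz function of $D^2$.
- Each coordinate of $\mathbf y$ is at most a constant times $1/D$.

When these are multiplied, the powers of $D$ cancel and leave a bound free of $\mathbf y$.

The first fact is an explicit, deterministic form of Zuo's bound. We take from Zuo and his coauthors the idea of viewing the weight as a function of depth. The concluding comparison with an average that uses the population weights is that of Maronna and Yohai. No result from these articles is used in the proofs.

Section 2 states the theorem and a converse, Section 3 sums up, and the Appendix contains the proofs.

## 2. ASYMPTOTIC BEHAVIOR

Let $\mathbf x,\mathbf x_1,\mathbf x_2,\ldots$ be iid with distribution $F$, and let $F_n$ be the empirical distribution of $\mathbf x_1,\ldots,\mathbf x_n$. Write $\mu_{\mathbf a},\sigma_{\mathbf a}$ for the location and scale of $F_{\mathbf a}$, and $\mu_{n\mathbf a},\sigma_{n\mathbf a}$ for those of $(F_n)_{\mathbf a}$. Suprema and infima in $\mathbf a$ are taken over $S_p$, and outer probability is understood if a supremum is not measurable. The SDE may be given any value on samples for which (1)–(2) are undefined; the proof shows that their probability tends to zero.

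**Theorem 1** ($\sqrt n$-consistency). *Suppose that*

$$\sup_{\mathbf a}|\mu_{n\mathbf a}-\mu_{\mathbf a}|=O_P(n^{-1/2}),\qquad \sup_{\mathbf a}|\sigma_{n\mathbf a}-\sigma_{\mathbf a}|=O_P(n^{-1/2}),\tag{4}$$

$$\sup_{\mathbf a}|\mu_{\mathbf a}|<\infty,\qquad \inf_{\mathbf a}\sigma_{\mathbf a}>0,\tag{5}$$

*and that, for some constants $\gamma$ and $\eta$,*

$$|w(s)-w(v)|\le\gamma|s-v|\quad(s,v\ge0),\qquad |w(s)-w(v)|\le\frac{\eta\,|s-v|}{\min(s,v)^3}\quad(s,v>0).\tag{6}$$

*Suppose also that (3) holds or, more generally, that*

$$E\,w(r(\mathbf x,F))>0\qquad\text{and}\qquad E\,w(r(\mathbf x,F))^2\|\mathbf x\|^4<\infty.\tag{7}$$

*Then*

$$(\mathbf t(F_n),\mathbf V(F_n))-(\mathbf t(F),\mathbf V(F))=O_P(n^{-1/2}).\tag{8}$$

The next result shows that (7) cannot be weakened. It plays no part in the proof of Theorem 1.

**Theorem 2.** *Suppose that (4)–(6) hold and that $(\mathbf t(F),\mathbf V(F))$ exists; that is, $E\,w(r(\mathbf x,F))>0$ and $E\,w(r(\mathbf x,F))\|\mathbf x\|^2<\infty$. Then (8) implies (7).*

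Both proofs are in the Appendix.

*Remarks.*

1. Conditions (4)–(6) are conditions (13)–(16), (18), and (19) of Maronna and Yohai (1995). Their (15) has no absolute value, but this makes no difference because $\mu_{-\mathbf a}=-\mu_{\mathbf a}$. Their remaining condition, $\sup_{\mathbf a}\sigma_{\mathbf a}<\infty$, is not used here.

2. Maronna and Yohai introduce (3) in their first section and do not repeat it in the theorem, but their appeal to the central limit theorem requires (7). Some such condition has to be understood: $w\equiv1$ satisfies (6) and gives the ordinary mean and covariance matrix. By Theorem 2, our statement covers every case of theirs in which the conclusion is meaningful and true. Under (3), no moments of $F$ are needed.

3. The weights $\min\{1,(c/s)^q\}$ and $1/(1+(s/c)^q)$, with $c>0$ and $q\ge2$, satisfy (3) and (6). As in the original theorem, (4) and (5) are hypotheses on the univariate estimators. For the median and MAD at elliptical distributions, see Zuo and Cui (2005, lemma 3.4).

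## 3. CONCLUSIONS

The division into central and remote points in the original proof comes from measuring the error of the outlyingness on an absolute scale. On a relative scale, a single inequality holds throughout $\Re^p$. Under (5) and (6), it gives the deterministic bound (A.4) for the effect of estimating the weights. Randomness enters only through (4) and Chebyshev's inequality.

## APPENDIX: PROOFS OF THE THEOREMS

### Proof of Theorem 1

Put

$$\delta_n=\sup_{\mathbf a}\frac{\max\{|\mu_{n\mathbf a}-\mu_{\mathbf a}|,\ |\sigma_{n\mathbf a}-\sigma_{\mathbf a}|\}}{\sigma_{\mathbf a}}.$$

By (4) and (5), $\delta_n=O_P(n^{-1/2})$. We may therefore work on the event $\delta_n<1$, on which every $\sigma_{n\mathbf a}$ is positive. Fix $\mathbf y\in\Re^p$ and write $r=r(\mathbf y,F)$, $r_n=r(\mathbf y,F_n)$, $D=1/(1+r)$, and $D_n=1/(1+r_n)$. By (5), $r$ is finite.

*The depth.* For $\mathbf a\in S_p$, define $u$ and $u_n$ by $\mathbf a'\mathbf y=\mu_{\mathbf a}+\sigma_{\mathbf a}u=\mu_{n\mathbf a}+\sigma_{n\mathbf a}u_n$. Then

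$$|u-u_n|=\frac{|(\mu_{n\mathbf a}-\mu_{\mathbf a})+(\sigma_{n\mathbf a}-\sigma_{\mathbf a})u_n|}{\sigma_{\mathbf a}}\le\delta_n(1+|u_n|),$$

so $1+|u|$ lies between $(1-\delta_n)(1+|u_n|)$ and $(1+\delta_n)(1+|u_n|)$. Taking suprema over $\mathbf a$ shows that $r_n$ is finite and that $1+r$ lies between $(1-\delta_n)(1+r_n)$ and $(1+\delta_n)(1+r_n)$. That is,

$$|D_n-D|\le\delta_nD.\tag{A.1}$$

*The weight.* Being Lipschitz, $w$ is the integral of its derivative, and (6) gives almost everywhere

$$(1+s)^3|w'(s)|\le4(1+s^3)|w'(s)|\le4(\gamma+\eta).$$

Integrating, we get, with $L=2(\gamma+\eta)$,

$$|w(s)-w(v)|\le L\,\big|(1+s)^{-2}-(1+v)^{-2}\big|\qquad(s,v\ge0).\tag{A.2}$$

*The coordinates.* Let $\mathbf b_1,\ldots,\mathbf b_p$ be the coordinate vectors, and let $K=\max_j\max\{1,|\mu_{\mathbf b_j}|,\sigma_{\mathbf b_j}\}$. The choice $\mathbf a=\mathbf b_j$ in (1) gives $|y_j|\le|\mu_{\mathbf b_j}|+\sigma_{\mathbf b_j}r\le K/D$. Setting $y_0=1$ and $h_{jk}(\mathbf y)=y_jy_k$, we have

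$$|h_{jk}(\mathbf y)|\le K^2/D^2\qquad(0\le j,k\le p).\tag{A.3}$$

In particular, (3) makes $w(r)\|\mathbf y\|^2$ bounded and $w(r)$ positive, so (3) implies (7).

*Conclusion.* By (A.1), $|D_n^2-D^2|\le3\delta_nD^2$. Hence (A.2) and (A.3) give, for every $\mathbf y$,

$$|w(r_n)-w(r)|\,|h_{jk}(\mathbf y)|\le3LK^2\delta_n.\tag{A.4}$$

Let $m_{jk}(G)=E_G\,w(r(\mathbf x,G))h_{jk}(\mathbf x)$. Averaging (A.4) over the sample yields

$$m_{jk}(F_n)=\frac1n\sum_{i=1}^n w(r(\mathbf x_i,F))\,h_{jk}(\mathbf x_i)+O_P(n^{-1/2}).\tag{A.5}$$

The summands are iid with mean $m_{jk}(F)$. They have finite variance by (7), because $|h_{jk}(\mathbf y)|\le1+\|\mathbf y\|^2$ and, by (A.2), $w\le w(0)+L$. Chebyshev's inequality therefore gives $m_{jk}(F_n)-m_{jk}(F)=O_P(n^{-1/2})$. Finally,

$$t_j=m_{0j}/m_{00}\qquad\text{and}\qquad V_{jk}=m_{jk}/m_{00}-t_jt_k\qquad(1\le j,k\le p)$$

are smooth functions of the $m_{jk}$ wherever $m_{00}>0$. Since $m_{00}(F)>0$, (8) follows. ∎

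### Proof of Theorem 2

Relation (A.5) was obtained from (4)–(6) alone. Since $w$ is bounded, it gives $m_{00}(F_n)-m_{00}(F)=O_P(n^{-1/2})$. Let $Y_i=w(r(\mathbf x_i,F))\|\mathbf x_i\|^2$. The identity

$$\sum_{j=1}^p m_{jj}=m_{00}\,(\operatorname{tr}\mathbf V+\|\mathbf t\|^2),$$

together with (8) and (A.5), shows that the sequence $T_n=n^{-1/2}\sum_{i=1}^n(Y_i-EY_i)$ is tight.

The rest is the classical symmetrization argument. By tightness, there is a $\tau>0$ such that $|E\exp(\mathrm i\tau T_n)|^2\ge1/2$ for all $n$. The left side equals $\psi_n^{\,n}$, where

$$\psi_n=|E\exp(\mathrm i\tau Y_1/\sqrt n)|^2=E\cos\{\tau(Y_1-Y_2)/\sqrt n\}.$$

Thus $n(1-\psi_n)\le-n\log\psi_n\le\log2$, and Fatou's lemma gives $\tau^2E(Y_1-Y_2)^2/2\le\log2$. Since $Y_1$ and $Y_2$ are independent, $EY_1^2<\infty$, which is the second part of (7). The first part was assumed. ∎
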